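# The Space Complexity of Fair Consensus Clustering in Arbitrary-Order Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair $k$-median consensus clustering summarizes $m$ clusterings of $n$ points by $k$ fair representatives. Chakraborty, Chatterjee, Das and Nguyen [AAMAS'26] gave a small-space streaming algorithm for the case in which each input arrives in one piece. They asked whether this is possible when the pairwise relations of the inputs arrive in arbitrary order.

We determine the space complexity of this problem, up to logarithmic factors, for every fixed $k$ and every constant number of passes. In one pass it is $\tilde\Theta(n)$ for $k\le2$ and $\tilde\Theta(m+n)$ for $k\ge3$. A second pass moves the boundary by one, and further passes do not help. In every case, our algorithms match the approximation factor of any offline $1$-median algorithm up to $\varepsilon$, under any fairness constraint.

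These boundaries are special cases of an exact law. To compete with the best $k$ representatives in $\tilde O(n)$ space, **$2^{k-1}$ representatives are necessary and sufficient in one pass, and $2^{k-2}+1$ are necessary and sufficient in two or more passes.**

**Keywords:** Consensus Clustering, Fairness, Streaming Algorithms, Sketching, Lower Bounds

## 1 Introduction

Different agents, features or algorithms often partition the same data in different ways. *Consensus clustering* seeks a partition that minimizes the total number of pairwise disagreements with these inputs. When the inputs fall into several camps, the $k$-median version seeks $k$ representatives and charges each input to its nearest one. When the points are individuals, the representatives may also have to be *fair*, for example by representing each protected group proportionally in every cluster [1, 2].

Chakraborty, Chatterjee, Das and Nguyen [3] introduced the streaming version, in which each stream item reports whether one input puts one pair of points together. Given a $\gamma$-approximation for the closest fair clustering problem, they obtain the factor $\gamma+1.92$ offline. In $\tilde O(k^2n)$ space they obtain $1.0151\gamma+1.99951$, provided that the items of each input are contiguous. Without contiguity they handle only $k=1$, with factor $\gamma+1.995$, and they leave larger $k$ open.

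Contiguity fails whenever agents report concurrently, or different sites observe different parts of the population. For $k=1$ this is harmless, since the inputs to be stored can be sampled in advance. For larger $k$, a single unusual input may deserve its own representative. By the time it looks unusual, most of it may already have passed.

### 1.1 Our Contribution

Throughout, $\mathcal A$ is any polynomial-time offline $\rho$-approximation for fair $1$-median consensus clustering. One may take $\rho=\gamma+1.92$ by [3, Theorem 1]. Without a fairness constraint one may take $\rho=1.21+\varepsilon$ by [4]. We treat $k$, $\rho$ and $\varepsilon>0$ as constants. All our algorithms run in polynomial time and succeed with high probability.

**Exactly $k$ representatives.** Our first result answers the question of [3].

**Theorem 1.** *In arbitrary-order streams, the following numbers of bits suffice for a $(\rho+\varepsilon)$-approximation under any fairness constraint. They are necessary for every constant factor, even with two equally large groups or with no constraint.*

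| | one pass | any constant number $\ge2$ of passes |
|---|---|---|
| $k\le2$ | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ |
| $k=3$ | $\tilde\Theta(m+n)$ | $\tilde\Theta(n)$ |
| $k\ge4$ | $\tilde\Theta(m+n)$ | $\tilde\Theta(m+n)$ |

For comparison, storing the inputs takes $\tilde\Theta(mn)$ bits.

**Small space for every $k$.** Next we insist on $\tilde O(n)$ space and allow more representatives, still comparing with the best $k$.

**Theorem 2.** *Let $k\ge2$.*

- *In two passes and $\tilde O(n)$ space, one can find $2^{k-2}+1$ fair representatives with approximation factor $\rho+\varepsilon$.*
- *In one pass and $\tilde O(n)$ space, one can find $2^{k-1}$ fair representatives with factor $O(\rho k^22^k)$. A variant has expected factor $O(\rho k)$, conditioned on a high-probability event.*
- *Both counts are optimal. An $\alpha$-approximation with failure probability at most $2^{-k}$ needs $\Omega(m/(\alpha p))$ bits if it makes $p$ passes and returns at most $2^{k-2}$ representatives. It needs $\Omega(m/\alpha)$ bits if it makes one pass and returns at most $2^{k-1}-1$.*

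Thus, in two passes, one additional representative takes the attainable factor from nearly linear in $m$ (for small $n$) down to $\rho+\varepsilon$. Theorem 2 also explains the table: $2^{k-1}=k$ holds only for $k\le2$, and $2^{k-2}+1=k$ holds only for $k\in\{2,3\}$.

**Framework overview.** We view clusterings as Boolean vectors. A small linear sketch can estimate the total squared distance from the inputs to the *affine hull* of a set of representatives. It may, however, miss an input that lies in this hull and is far from every representative. The hull of $r$ points can contain $2^{r-1}$ Boolean vectors, and our lower bounds force an algorithm to output all of them.

For the upper bounds, we show that any $r$ clusterings can be *completed* to $2^{r-1}$ clusterings that serve everything near their hull. In one pass we complete $k$ clusterings. In two passes we sample inputs by leverage score and solve the problem on the sample, with penalties for outliers. The main structural step shows that either the outliers are already served well, or the data lie near the hull of only $k-1$ of the chosen representatives.

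### 1.2 Other Related Works

Streaming $k$-median with whole-point arrivals has been studied for permutations [5] and for Hamming space [6]. Azgor et al. [4] study consensus clustering under insertions and deletions of points.

The closest work with entrywise arrivals concerns Euclidean $k$-means. For $m$ points in $\mathbb R^N$, Dexter, Drineas, Woodruff and Yasuda [7] give an $\tilde O(m/\varepsilon^2+Nk/\varepsilon)$-space turnstile algorithm, and lower bounds linear in $m$. Ding, Liu, Huang and Li [8] give communication bounds for data whose coordinates are distributed. A linear dependence on $m$ thus has precedents. To our knowledge, the exact thresholds and the small-space algorithms that attain them are new. Our setting also has $N=n^2$, and the centers must be fair clusterings.

Mahabadi, Razenshteyn, Woodruff and Zhou [9] sample noisy rows of a turnstile matrix by their distance from a subspace. We use a variant of their sampler. Our lower bounds use the information method of Bar-Yossef, Jayram, Kumar and Sivakumar [10].

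## 2 Preliminaries

We identify a clustering of $n$ points with its $n\times n$ co-clustering matrix, with unit diagonal, and also view it as a row vector in $\{0,1\}^{n^2}$. All norms are Euclidean or Frobenius. Put $d(x,y)=\|x-y\|^2$. On clusterings this is twice the number of disagreeing pairs, so it is a metric. The fair clusterings form an arbitrary nonempty family $\mathcal F$.

**Definition 2.1 (Fair $k$-median consensus clustering).** For inputs $x_1,\dots,x_m$, let $\mathrm{Obj}(Z)=\sum_j d(x_j,Z)$, where $d(x,Z)=\min_{z\in Z}d(x,z)$. Let $\mathrm{OPT}$ be its minimum over sets of at most $k$ fair clusterings. A set $Z\subseteq\mathcal F$, of any size, is an *$\alpha$-approximation* if $\mathrm{Obj}(Z)\le\alpha\,\mathrm{OPT}$.

Fix an optimum $Z^*=(c_1,\dots,c_k)$ with induced partition $M_1,\dots,M_k$ of $[m]$, and let $d_j^*=d(x_j,Z^*)$. Write $q_Z(x)$ for the squared Euclidean distance from $x$ to the affine hull of $Z$, and
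$$Q(Z)=\sum_j q_Z(x_j)\le \mathrm{Obj}(Z).$$
We often use the inequality $q_Z(x)\le2q_Z(y)+2d(x,y)$.

On a single clustering $y$, the output $\mathcal A(y)$ satisfies $d(y,\mathcal A(y))\le\rho\,d(y,\mathcal F)$. Hence $\mathcal A(y)=y$ when $y$ is fair, and for all clusterings $x,y$,
$$d(x,\mathcal A(y))\le\rho\,d(x,\mathcal F)+(1+\rho)\,d(x,y).\tag{1}$$
If $\mathcal A$ is randomized, we amplify it by repetition and fix independent coins for each distinct input. It can then be treated as a function.

**Streaming model.** For each $j\in[m]$ and each pair of points, the stream contains one item giving the corresponding entry of $x_j$. The order is arbitrary, and $m,n$ are known. This is the *generalized insertion-only* model of [3]. Space is the number of bits held while reading the stream, including random seeds. Computation after a pass may use polynomial time and workspace.

The notation $\tilde O$ hides powers of $\log(mn)$ and factors depending on $k,\rho,\varepsilon$. The exponents of our running times also depend on these constants. "With high probability" (w.h.p.) means probability $1-(mn)^{-c}$ for any desired constant $c$. We assume that $\varepsilon$ is small, and rescale it at the end of each proof.

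**Tools.** We use Chernoff bounds under $O(\log mn)$-wise independence [11], and the following standard fact.

**Fact 2.2 (see [12]).** *Let $G$ have $s$ columns and uniformly random entries $\pm1/\sqrt s$.*

*(a) If the entries are $4$-wise independent, then $\mathbf E\|AGG^\top B-AB\|^2\le2\|A\|^2\|B\|^2/s$.*

*(b) Fix a subspace of dimension $D$. For suitable $s=O(\eta^{-2}(D+\log mn))$ and $O(D+\log mn)$-wise independent entries, w.h.p. $\|vG\|^2=(1\pm\eta)\|v\|^2$ throughout the subspace.*

Fix a small constant $\eta\le1/10$, and take such a $G$ with $n^2$ rows and $s=O(\log mn)$. Let $Y$ be the matrix with rows $y_j=(1,x_jG)$. The *basic sketch* is $SY$, where $S$ is an independent sign matrix that embeds the column space of $Y$ as in (b). It is linear and takes $\tilde O(1)$ bits. Define
$$P_0=\big(((SY)^\top SY)^+\big)^{1/2},\qquad \ell_j=\|y_jP_0\|^2,$$
where $+$ denotes the pseudoinverse. The numbers $\ell_j$ are approximate leverage scores.

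The next four lemmas are proved in the appendix.

**Lemma 2.3 (Basic sketch).** *Fix, independently of $G$, polynomially many sets $Z$ of at most $k$ clusterings. W.h.p. $\frac12\le\sum_j\ell_j\le2(s+1)$, and for each of these sets:*

*(a) the basic sketch yields an estimate $\hat Q(Z)=(1\pm3\eta)Q(Z)$;*

*(b) $q_Z(x_j)\le2\ell_jQ(Z)$ for all $j$.*

**Lemma 2.4 (Row sampling).** *Let $u_1,\dots,u_m$ be $O(\log mn)$-wise independent and uniform in $(0,1]$, and let $B=\tilde O(1)$. There is an $\tilde O(1)$-bit linear sketch of $Y$ with the following property. Let $P$ be a matrix independent of this sketch and of the $u_j$. Put $v_j=y_jP$ and $\Phi=\sum_j\|v_j\|^2$. Given $P$ after the pass, w.h.p. we can:*

*(a) compute, for every $j$, a vector $\hat v_j$ with $\|\hat v_j-v_j\|^2\le u_j\Phi/B$;*

*(b) estimate $\sum_jf(v_j)$ within $O(\eta)\Phi$, for any independently chosen, efficiently computable $f$ such that $0\le f(v)\le\|v\|^2$ and $\sqrt f$ is $1$-Lipschitz.*

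**Lemma 2.5 (Decoding).** *Let $M$ be a real $n\times n$ matrix. Suppose we know the norms of its rows, and of their pairwise differences, within a factor $1\pm0.01$. Then we can compute in polynomial time a clustering $\mathrm{Dec}(M)$ such that $d(\mathrm{Dec}(M),x)=O(\|M-x\|^2)$ for every clustering $x$.*

For a distribution $\mu$ on clusterings, let $\bar\mu$ be its mean vector and let $\varphi_\mu(z)=\mathbf E_{x\sim\mu}\,d(x,z)$.

**Lemma 2.6 (Transfer).** *If clusterings $z,c$ satisfy $\varphi_\nu(z)\le\rho\,\varphi_\nu(c)$, then*
$$(1-\varepsilon)\varphi_\mu(z)\le(1+\varepsilon)\varphi_\mu(c)+(\rho-1)\varphi_\nu(c)+\|\bar\mu-\bar\nu\|^2/\varepsilon .$$

## 3 Completing Representatives: A New Algorithmic Framework

An affine subspace of dimension $D$ contains at most $2^D$ Boolean vectors, as observed by Odlyzko [13]. We need a version for vectors that are only near the subspace.

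**Lemma 3.1 (Completion).** *Given a set $Z$ of $r\ge1$ clusterings, we can compute in time $n^{O(r)}$ a set $\mathrm{Comp}(Z)$ of at most $2^{r-1}$ fair clusterings. It contains every fair member of $Z$, and every clustering $x$ satisfies*
$$d(x,\mathrm{Comp}(Z))\le\rho\,d(x,\mathcal F)+\kappa\,q_Z(x),\qquad \kappa=O(\rho r^22^r).$$

*Proof.* Write the hull of $Z$ as $z+\mathrm{span}(U)$, where $U$ has $D\le r-1$ orthonormal columns. Let $I$ be a set of $D$ coordinates with $\det U_I\ne0$. Let $L_I(x)$ be the unique point of the hull that agrees with $x$ on $I$.

Choose $I$ with probability $(\det U_I)^2$. These probabilities sum to one by the Cauchy–Binet formula. We use the volume-sampling bound of Dereziński and Warmuth [14]:
$$\mathbf E_I\|x-L_I(x)\|^2\le r\,q_Z(x).\tag{2}$$
To verify it, let $w$ be the component of $x-z$ orthogonal to $U$. By the Schur complement formula, coordinate $e\notin I$ of $x-L_I(x)$ equals $\pm\det[U\ w]_{I\cup\{e\}}/\det U_I$. Each set of $D+1$ coordinates arises as $I\cup\{e\}$ at most $D+1$ times. By Cauchy–Binet, the expectation is at most $(D+1)\|w\|^2$.

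*Construction.* List the members of $Z$. Follow them by the clusterings $\mathrm{Dec}(L_I(x))$, for all admissible $I$ and all $2^D$ Boolean patterns on $I$, in nondecreasing order of $q_Z$. Put $K=8r(2^{r-1}+1)$. Scan the list, and keep $y$ if $d(y,y')>Kq_Z(y)$ for every previously kept $y'$. All members of $Z$ are kept. Return $\mathcal A(y)$ for each kept $y$.

*Size.* Suppose that $2^{r-1}+1$ clusterings are kept. By (2), Markov's inequality and a union bound, some $I$ satisfies $\|y-L_I(y)\|^2\le Kq_Z(y)/4$ for all of them. Two of them, $y$ and $y'$, agree on $I$, so $L_I(y)=L_I(y')$. This gives $d(y,y')\le K\max\{q_Z(y),q_Z(y')\}$, contrary to the selection rule.

*Distance.* Fix $x$. By (2) and Lemma 2.5, some listed $y$ has $d(x,y)=O(r)\,q_Z(x)$. Hence $q_Z(y)=O(r)\,q_Z(x)$. Some kept clustering is within $Kq_Z(y)$ of $y$, and so within $O(rK)\,q_Z(x)$ of $x$. Now apply (1). ∎

The next lemma is the source of the number $2^{k-2}+1$. It shows that completing only $k-1$ representatives takes care of any set of outliers with small leverage.

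**Lemma 3.2 (Outliers).** *Let $k\ge2$, let $Z=(z_1,\dots,z_k)$ be fair clusterings, and let $H\subseteq[m]$. Put $A=\sum_{j\notin H}d(x_j,Z)$. Suppose that $\delta\le\varepsilon/8$ and that*
$$\sum_{j\in H}q_C(x_j)\le\delta\,Q(C)\tag{3}$$
*whenever $C$ is obtained by deleting one member from $Z$ or from $Z^*$. Among the tuples obtained by deleting one member from $Z$, let $Z'$ minimize $Q$ up to a factor $2$. Then $\tilde Z=Z\cup\mathrm{Comp}(Z')$ has at most $2^{k-2}+1$ members, and*
$$\sum_{j\in H}d(x_j,\tilde Z)\le\rho\sum_{j\in H}d_j^*+O\!\left(\varepsilon+\frac{\delta\kappa k}{\varepsilon}\right)(\mathrm{OPT}+A).$$

*Proof.* The size bound holds because $Z'\subseteq\mathrm{Comp}(Z')$.

**Case 1: $|H\cap M_i|\le\varepsilon|M_i|$ for all $i$.** By the triangle inequality,
$$|M_i\setminus H|\;d(c_i,Z)\le\sum_{j\in M_i\setminus H}\big(d_j^*+d(x_j,Z)\big).$$
For $j\in H\cap M_i$ we have $d(x_j,Z)\le d_j^*+d(c_i,Z)$. Therefore
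$$\sum_{j\in H}d(x_j,Z)\le\sum_{j\in H}d_j^*+\frac{\varepsilon}{1-\varepsilon}(\mathrm{OPT}+A).$$

**Case 2: $|H\cap M_i|>\varepsilon|M_i|$ for some $i$.** Let $C$ be $Z^*$ with $c_i$ deleted. We first show that the data lie near the hull of $C$. We have $q_C(x_j)\le d_j^*$ outside $M_i$, and $q_C(x_j)\le2d_j^*+2q_C(c_i)$ inside $M_i$. Thus
$$Q(C)\le2\,\mathrm{OPT}+2|M_i|\,q_C(c_i).$$
On the other hand, (3) gives
$$\varepsilon|M_i|\,q_C(c_i)\le\sum_{j\in H\cap M_i}\big(2d_j^*+2q_C(x_j)\big)\le2\,\mathrm{OPT}+2\delta Q(C).$$
Since $4\delta/\varepsilon\le1/2$, these inequalities imply $Q(C)\le10\,\mathrm{OPT}/\varepsilon$.

Next we replace $C$ by $k-1$ members of $Z$. Assign each $j\notin H$ to a nearest member of $Z$, and let $n_b$ be the number assigned to $z_b$. Then
$$\sum_b n_b\,q_C(z_b)\le2A+2Q(C).$$
Write $Z_{-a}$ for $Z$ with $z_a$ deleted. We claim that some $a$ satisfies
$$n_a\,q_{Z_{-a}}(z_a)\le k\sum_bn_b\,q_C(z_b).\tag{4}$$

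This is clear if some $n_a=0$. Otherwise, let $\pi$ be the orthogonal projection onto the hull of $C$, which has dimension at most $k-2$. The $k$ points $\pi(z_b)$ are affinely dependent. So there is $\lambda\ne0$ with $\sum_b\lambda_b=0$ and $\sum_b\lambda_b\pi(z_b)=0$. Choose $a$ to maximize $|\lambda_a|/\sqrt{n_a}$. The vector
$$w=\sum_b\frac{\lambda_b}{\lambda_a}z_b=\sum_b\frac{\lambda_b}{\lambda_a}\big(z_b-\pi(z_b)\big)$$
is the difference between $z_a$ and a point in the hull of $Z_{-a}$. By the choice of $a$, we have $\sqrt{n_a}\,\|w\|\le\sum_b\sqrt{n_bq_C(z_b)}$. Cauchy–Schwarz now proves (4).

Splitting $Q(Z_{-a})$ over the complement of $H$ and over $H$, and using (3), we get
$$Q(Z_{-a})\le2A+2n_a\,q_{Z_{-a}}(z_a)+\delta Q(Z_{-a}).$$
Hence $Q(Z')\le2Q(Z_{-a})=O(k/\varepsilon)(\mathrm{OPT}+A)$. Finally, Lemma 3.1 and (3) give
$$\sum_{j\in H}d(x_j,\mathrm{Comp}(Z'))\le\rho\sum_{j\in H}d_j^*+\kappa\delta\,Q(Z').\qquad∎$$

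## 4 Streaming $k$-Median Fair Consensus Clustering in Two Passes

**Theorem 3.** *For $k\ge2$, two passes and $\tilde O(n)$ bits suffice to find, w.h.p., a $(\rho+\varepsilon)$-approximation with at most $2^{k-2}+1$ representatives.*

**Description of the algorithm.** Take $\kappa\ge1$ from Lemma 3.1 with $r=k-1$, and set
$$\tau=\lceil\varepsilon^{-2}\rceil,\qquad \rho'=\frac{\rho+2\varepsilon}{1-\varepsilon},\qquad \delta=\frac{\varepsilon^2}{32\kappa k},\qquad \zeta=\frac{\varepsilon\delta}{8\rho'}.$$
Let $t$ be a sufficiently large constant multiple of $\zeta^{-2}s\log(mn)$. Define $p_j=\min\{1,t\ell_j\}$ and the sample $W=\{j:u_j\le p_j\}$.

- **Step 1 (First pass).** Maintain the basic sketch and the sketch of Lemma 2.4, with $B=32t(s+1)$. After the pass, apply Lemma 2.4(a) with $P=P_0$. Mark $j$ if $\|\hat v_j\|\ge\frac34\sqrt{u_j/t}$.
- **Step 2 (Second pass).** Reconstruct each marked input by union–find. Compute its score $\ell_j$, and thereby determine $W$.
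- **Step 3 (Solving with penalties).** Apply $\mathcal A$ to every $\tau$-tuple of inputs from $W$, allowing repetitions. Call the results *candidates*. For $\Lambda=1,2,4,\dots$, find a $k$-tuple $Z$ of candidates minimizing
$$\hat g_\Lambda(Z)=\sum_{j\in W}\frac1{p_j}\min\{d(x_j,Z),\Lambda\ell_j\}.$$
Stop at the first $\Lambda$ for which the minimum is at most $\delta\Lambda$.
- **Step 4 (Completion).** Obtain $Z'$ by deleting one member of $Z$ so as to minimize $\hat Q(Z')$. Return $Z\cup\mathrm{Comp}(Z')$.

**Space complexity.** We have $\|v_j\|^2=\ell_j$ and $\|\hat v_j-v_j\|\le\frac14\sqrt{u_j/t}$. So every $j\in W$ is marked, and every marked $j$ satisfies $u_j\le4t\ell_j$. W.h.p. $W$ is nonempty and only $O(ts)=\tilde O(1)$ indices are marked. Each marked input takes $O(n\log n)$ bits.

**Analyzing the approximation factor.** Let $\mathcal L$ consist of the outputs of $\mathcal A$ on all $\tau$-tuples of inputs. It has at most $m^\tau$ members and does not depend on the sketches. So Lemma 2.3 applies to all sets of at most $k$ members of $\mathcal L\cup Z^*$. Condition on the basic sketch, and define
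$$g_\Lambda(Z)=\sum_j\min\{d(x_j,Z),\Lambda\ell_j\},\qquad b_\Lambda=\sum_j\min\{\rho'd_j^*,\Lambda\ell_j\}.$$
Let $\hat b_\Lambda$ be the estimate of $b_\Lambda$ from $W$, with weights $1/p_j$.

In both $\hat g_\Lambda(Z)$ and $\hat b_\Lambda$, each term with $p_j<1$ is at most $\Lambda/t$. Both have mean at most $2(s+1)\Lambda$. By Chernoff and union bounds, w.h.p.
$$|\hat g_\Lambda(Z)-g_\Lambda(Z)|\le\zeta\Lambda,\qquad|\hat b_\Lambda-b_\Lambda|\le\zeta\Lambda\tag{5}$$
for all $Z\in\mathcal L^k$ and all powers of two $\Lambda\le4\rho'mn^2/\delta$.

**Claim 4.1.** *For every $\Lambda$, the minimum in Step 3 is at most $\hat b_\Lambda$.*

*Proof.* Let $W_i=\{j\in W\cap M_i:\rho'd_j^*\le\Lambda\ell_j\}$. If $W_i$ is nonempty, let $\mu$ be the distribution on its inputs with weights proportional to $1/p_j$. Let $\nu$ be the empirical distribution of $\tau$ independent draws from $\mu$. Then
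$$\mathbf E\,\varphi_\nu(c_i)=\varphi_\mu(c_i),\qquad \mathbf E\|\bar\nu-\bar\mu\|^2\le\varphi_\mu(c_i)/\tau.$$
Taking expectations in Lemma 2.6 shows that some candidate $z_i$ has $\varphi_\mu(z_i)\le\rho'\varphi_\mu(c_i)$. Serve each $W_i$ by $z_i$, and pay the penalty for the rest of $W$. ∎

*Proof of Theorem 3.* Put $\mathrm{OPT}_1=\max\{\mathrm{OPT},1\}$. By Claim 4.1 and (5), the minimum in Step 3 is at most $\rho'\mathrm{OPT}+\zeta\Lambda$. Since $\zeta\le\delta/2$, the algorithm stops with $\Lambda\le4\rho'\mathrm{OPT}_1/\delta$. In particular, $2\zeta\Lambda\le\varepsilon\,\mathrm{OPT}_1$.

For the final $Z$ and $\Lambda$, let $H=\{j:d(x_j,Z)>\Lambda\ell_j\}$ and $A=\sum_{j\notin H}d(x_j,Z)$. Then
$$A+\Lambda\sum_{j\in H}\ell_j=g_\Lambda(Z)\le b_\Lambda+2\zeta\Lambda\le\rho'\sum_{j\notin H}d_j^*+\Lambda\sum_{j\in H}\ell_j+\varepsilon\,\mathrm{OPT}_1.$$
The penalties cancel, which leaves
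$$A\le\rho'\sum_{j\notin H}d_j^*+\varepsilon\,\mathrm{OPT}_1.\tag{6}$$

The stopping rule and (5) give $g_\Lambda(Z)\le2\delta\Lambda$, so $\sum_{j\in H}\ell_j\le2\delta$. By Lemma 2.3(b), condition (3) holds with $4\delta$ in place of $\delta$. Adding (6) to the bound of Lemma 3.2, the output has objective at most $\rho\,\mathrm{OPT}+O(\varepsilon)\,\mathrm{OPT}_1$. This proves the theorem when $\mathrm{OPT}\ge1$. When $\mathrm{OPT}=0$, the objective is an integer smaller than $1$, so it is zero. ∎

## 5 Streaming $k$-Median Fair Consensus Clustering in One Pass

**Theorem 4.** *In one pass, w.h.p., we can find:*

*(a) a $(\rho+\varepsilon)$-approximation with $k$ representatives in $\tilde O(m+n)$ bits;*

*(b) an $O(\rho k^22^k)$-approximation with $2^{k-1}$ representatives in $\tilde O(n)$ bits, or alternatively one with conditional expected factor $O(\rho k)$;*

*(c) for $k\le2$, a $(\rho+\varepsilon)$-approximation with $k$ representatives in $\tilde O(n)$ bits.*

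All three algorithms start from the following lemma. It shows that good representatives can always be listed in small space, so the difficulty lies in choosing among them.

**Lemma 5.1.** *In one pass and $\tilde O(n)$ bits, we can compute a polynomial-size list of fair clusterings that w.h.p. contains a $(\rho+\varepsilon)$-approximation of size at most $k$.*

**Description of the algorithm.** We combine sampling at geometric rates, as in [3, 5], with sketched regression [12]. Let $t=\lceil20/\varepsilon^3\rceil$, and let $r=\mathrm{poly}(k/\varepsilon)$ be sufficiently large. Repeat the following $O(\varepsilon^{-1}\log mn)$ times for each rate $p\in\{1,\frac12,\dots,2^{-\lceil\log_2m\rceil}\}$.

- **Step 1 (Sketching).** Choose a pairwise independent sample $J_p\subseteq[m]$ at rate $p$. Choose an $r\times m$ matrix $R$ of $4$-wise independent signs $\pm1$, and an $n\times O(\log mn)$ matrix $G_0$ as in Fact 2.2(b). Viewing the inputs as $n\times n$ matrices, maintain $\big(\sum_{j\in J_p}R_{aj}x_j\big)G_0$ for each $a\in[r]$.
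- **Step 2 (Listing).** Enumerate all $h\le k+4t$ and all $r\times h$ integer matrices $T$ with entries in $[-m,m]$. Each row of $T^+$ specifies a linear combination of the $r$ stored matrices. This combination has the form $MG_0$, and we use it to run $\mathrm{Dec}(M)$. Apply $\mathcal A$ to every nonempty sub-multiset of the $h$ decoded clusterings, and list the results.

*Proof of Lemma 5.1.* The bounds on space and list size are immediate. Fix a nonempty $M_i$. Let $w=|M_i|$, let $\mu$ be uniform on its inputs, and put $\varphi=\varphi_\mu(c_i)$. Take the largest rate with $pw<2t$, so that $p=1$ or $pw\ge t$. Consider one repetition, and let $J=J_p\cap M_i$.

By Markov's inequality, with probability at least $\varepsilon/2$,
$$\sum_{j\in J}d_j^*\le(1+\varepsilon)pw\varphi.$$
By pairwise independence and Markov's inequality, each of the following fails with probability at most $\varepsilon/20$:
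$$|J|=(1\pm\varepsilon)pw,\qquad\Big\|\sum_{j\in J}(x_j-\bar\mu)\Big\|^2\le\frac{20p(1-p)w\varphi}{\varepsilon},\qquad\sum_{j\in J_p}d_j^*\le\frac{20p\,\mathrm{OPT}}\varepsilon.$$

Partition $J_p$ into the singletons of $J$ and the nonempty sets $J_p\cap M_{i'}$ with $i'\ne i$. There are $h\le k+4t$ classes. Write the matrix of sampled inputs as $XC+E$, where $X$ is the class indicator matrix and the rows of $C$ are the class means. Then $X^\top E=0$ and $\|E\|^2\le\sum_{j\in J_p}d_j^*$.

Restrict $R$ to the columns in $J_p$, and let $U$ be $X$ with its columns normalized. By Fact 2.2(a), each of the following fails with probability at most $\varepsilon/20$:
$$\|U^\top R^\top RU/r-\mathrm{Id}\|\le\tfrac12,\qquad\|U^\top R^\top RE/r\|^2\le\frac{40h\|E\|^2}{\varepsilon r}.$$
Step 2 tries $T=RX$. For this choice, $T^+R(XC+E)=C+T^+RE$, and
$$\|T^+RE\|^2\le\|(RU)^+RE\|^2\le\frac{160h\|E\|^2}{\varepsilon r}.$$
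The resulting $h$ matrices are independent of $G_0$. So $G_0$ provides the estimates required by Lemma 2.5, except with probability $\varepsilon/20$. All the above events hold together with probability at least $\varepsilon/2-6\varepsilon/20=\varepsilon/5$. Assume that they do.

The rows of $C$ for the singleton classes are the inputs $x_j$ with $j\in J$. Let $x_j'$ be the corresponding decoded clusterings. For $r$ large enough,
$$\xi:=\frac1{|J|}\sum_{j\in J}d(x_j,x_j')=O\Big(\frac{h\,\mathrm{OPT}}{\varepsilon^2rw}\Big)\le\frac{\varepsilon^2\,\mathrm{OPT}}{kw}.$$
The uniform distribution $\nu$ on the $x_j'$ therefore satisfies
$$\varphi_\nu(c_i)\le(1+3\varepsilon)\varphi+\xi,\qquad\|\bar\nu-\bar\mu\|^2\le2\xi+O(\varepsilon^2\varphi).$$
By Lemma 2.6, the output $z_i$ of $\mathcal A$ on the $x_j'$ satisfies
$$\sum_{j\in M_i}d(x_j,z_i)\le(\rho+O(\varepsilon))\sum_{j\in M_i}d_j^*+O(\varepsilon)\frac{\mathrm{OPT}}k.$$
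W.h.p. some repetition succeeds for each $i$. Summing over $i$ completes the proof. ∎

In the remaining proofs, the sketches used for selection are independent of the list.

*Proof of Theorem 4(a).* Store $x_jG$ for every $j$, using $\tilde O(m)$ bits. By Fact 2.2(b), this gives every distance between an input and a list member within a factor $1\pm\varepsilon$. Return the $k$ list members with the smallest estimated objective. ∎

*Proof of Theorem 4(b).* Run Lemma 5.1 without a fairness constraint, using the $2$-approximation that returns the best input. Choose $k$ list members $Z$ minimizing $\hat Q(Z)$. Since $Q\le\mathrm{Obj}$, we have $Q(Z)=O(\mathrm{OPT})$, with an absolute constant. By Lemma 3.1,
$$\mathrm{Obj}(\mathrm{Comp}(Z))\le\rho\,\mathrm{OPT}+\kappa\,Q(Z)=O(\rho k^22^k)\,\mathrm{OPT}.$$
For the alternative guarantee, draw $I$ as in (2). Return $\mathcal A(\mathrm{Dec}(L_I(x)))$ for each of the at most $2^{k-1}$ patterns on $I$. By (1), (2) and Lemma 2.5, the expected objective is $O(\rho k)\,\mathrm{OPT}$. ∎

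*Proof of Theorem 4(c).* Take $\eta$ to be a small multiple of $\varepsilon^2$. For $k=1$ we have $Q=\mathrm{Obj}$, so it suffices to minimize $\hat Q$ over the list.

Let $k=2$. For a pair $Z=\{z_1,z_2\}$ with $D=d(z_1,z_2)>0$, put
$$h_j=\tfrac12\big(D-|d(x_j,z_1)-d(x_j,z_2)|\big)\le D/2.$$
Let $o_j$ count the coordinates on which $x_j$ differs from both $z_1$ and $z_2$. Then $d(x_j,Z)=o_j+h_j$. Projecting onto the line through $z_1$ and $z_2$ gives $q_Z(x_j)=o_j+h_j-h_j^2/D$. Hence
$$\mathrm{Obj}(Z)=Q(Z)+\sum_jh_j^2/D\le2Q(Z).\tag{7}$$

Let $Z$ minimize $\hat Q$ over pairs from the list, and let $Z^\circ$ minimize $\mathrm{Obj}$. Put $\Gamma=3\hat Q(Z)$. Then $\mathrm{Obj}(Z^\circ)\le\mathrm{Obj}(Z)\le\Gamma=O(\mathrm{OPT})$. If $\Gamma=0$, return $Z$. Otherwise there are two cases.

**Case 1: $\hat Q(\{z\})\ge\Gamma/\varepsilon$ for both $z\in Z$.** Return $Z$. Let $w_2$ be the number of inputs assigned to $z_2$. From
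$$\Gamma/(2\varepsilon)\le\mathrm{Obj}(\{z_1\})\le\Gamma+w_2D$$
we get $w_2D\ge\Gamma/(4\varepsilon)$. The triangle inequality gives $w_2\,d(z_2,Z^\circ)\le2\Gamma$. So $d(z_2,Z^\circ)\le8\varepsilon D$, and the same holds for $z_1$.

Thus $z_1$ and $z_2$ are close to different members of $Z^\circ$. The corresponding quantities for $Z^\circ$ satisfy $|D^\circ-D|\le16\varepsilon D$ and $|h_j^\circ-h_j|\le16\varepsilon D$. Consequently,
$$\big|h_j^2/D-(h_j^\circ)^2/D^\circ\big|\le24\varepsilon(h_j+h_j^\circ).$$
The right side sums to at most $48\varepsilon\Gamma$. Since $Q(Z)\le(1+\varepsilon)Q(Z^\circ)$, equation (7) gives $\mathrm{Obj}(Z)\le\mathrm{Obj}(Z^\circ)+O(\varepsilon\Gamma)$.

**Case 2: some $z\in Z$ has $\hat Q(\{z\})<\Gamma/\varepsilon$.** The member $z^\circ$ of $Z^\circ$ nearest to $z$ satisfies $m\,d(z,z^\circ)\le\mathrm{Obj}(\{z\})+\Gamma$. Hence $\mathrm{Obj}(\{z^\circ\})=O(\Gamma/\varepsilon)$.

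For each ordered pair $(a,b)$ from the list, apply Lemma 2.4(b) with
$$v_j=(x_j-a)G,\qquad f(v)=\min\{\|v\|^2,\|v-(b-a)G\|^2\}.$$
This estimates $\mathrm{Obj}(\{a,b\})$ within $\varepsilon^2\,\mathrm{Obj}(\{a\})$. Return the pair that minimizes its estimate plus $2\varepsilon^2\hat Q(\{a\})$. This quantity is an upper bound on the true objective. For $Z^\circ$, ordered with $z^\circ$ first, it is at most $\mathrm{Obj}(Z^\circ)+O(\varepsilon\Gamma)$. ∎

## 6 Lower Bounds

The following bounds allow unlimited computation and free random bits. The inputs are fair for two equally large groups, while the outputs may be arbitrary clusterings.

**Theorem 5.** *Let $k\ge3$ and $\alpha\ge1$. Let $n\ge4(k-1)$ be even, and let $m\ge20(\alpha+k)$. Consider a $p$-pass $\alpha$-approximation with failure probability $\beta$.*

*(a) Suppose $\beta\le2^{-k}$. If the algorithm returns at most $2^{k-2}$ representatives, or if $p=1$ and it returns at most $2^{k-1}-1$, then it uses $\Omega\big(m/(\alpha pk^34^k)\big)$ bits.*

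*(b) Suppose $\beta\le1/3$ and the algorithm returns at most $k$ representatives. If $k\ge4$, it uses $\Omega(m/(\alpha pk^3))$ bits. If $p=1$, it uses $\Omega(m/k^3)$ bits.*

Put $r=k-2$. Let $X$ be a random $2N\times r$ bit matrix with independent rows. To draw row $j$, choose $D_j\in[r]$ uniformly, and then choose $X_j\in\{0,e_{D_j}\}$ uniformly. Here $e_i$ is the $i$th unit vector. Player $i$ holds column $i$.

Following the method of [10], we show that a short protocol barely notices when a random row is overwritten.

**Lemma 6.1.** *Let $\Pi$ be the transcript of a deterministic $c$-bit blackboard protocol on $X$. Let $J$ be uniform in a fixed set of $N$ rows. For $\sigma\in\{0,1\}^r$, let $\Pi^\sigma$ be the transcript when row $J$ is overwritten by $\sigma$. Then $(J,\Pi)$ and $(J,\Pi^\sigma)$ have total variation distance at most $\theta:=2r\sqrt{2c/N}$.*

*Proof.* The rows are independent given $D=(D_j)_j$, so $\sum_jI(X_j;\Pi\mid D)\le c$.

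Fix $j$ and all $D_{j'}$ with $j'\ne j$. Let $P_\sigma$ be the law of the transcript when row $j$ equals $\sigma$, and put $\tau_i=\mathrm{TV}(P_0,P_{e_i})$. Under this conditioning the columns are independent. The rectangle property of protocols therefore gives a factorization $P_\sigma(\pi)=\prod_if_i(\sigma_i,\pi)$. On the support of $P_0$, it follows that
$$\frac{P_\sigma}{P_0}=\prod_{i:\sigma_i=1}\frac{P_{e_i}}{P_0}.$$
For nonnegative numbers $a_i$ we have $(1-\prod_ia_i)_+\le\sum_i(1-a_i)_+$. Hence
$$\mathrm{TV}(P_0,P_\sigma)=\mathbf E_{P_0}(1-P_\sigma/P_0)_+\le\sum_i\tau_i.$$
The unmodified law is a mixture of $P_0$ and the $P_{e_i}$, so it is also within $\sum_i\tau_i$ of $P_0$.

If we further condition on $D_j=i$, Pinsker's inequality gives $I(X_j;\Pi)\ge\tau_i^2/2$. Thus the average of $\tau_i^2$ over $i$, $j$ and the conditioning is at most $2c/N$. By Cauchy–Schwarz, $\mathbf E\sum_i\tau_i\le r\sqrt{2c/N}$. ∎

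*Proof of Theorem 5.*

**The instance.** Take $k-1$ blocks, each with two red and two blue points. The two red–blue perfect matchings of a block encode one bit. Put all other points in fixed red–blue pairs. Each string $(\sigma,b)\in\{0,1\}^r\times\{0,1\}$ is now a fair clustering. Strings that differ in one bit are at distance $8$.

Let $h=\lfloor4\alpha\rfloor+1$ and $N=\lfloor(m-k)/(h+1)\rfloor$. The inputs are as follows.

- Each of the first $N$ rows gives $h$ copies of $(X_j,0)$.
- Each of the last $N$ rows gives one copy of $(X_j,0)$, except that a uniformly random *flagged* row $J^*$ among them gives $(X_{J^*},1)$.
- We add $(0,0),(e_1,0),\dots,(e_r,0)$, and pad with copies of $(0,0)$.

There are exactly $k$ distinct inputs. So $\mathrm{OPT}=0$, and a successful output contains them all.

The stream presents block $1$ of all inputs, then block $2$, and so on. The remaining pairs come last. Fix $J^*$ and the algorithm's random bits. Player $i$ can then simulate block $i$, and player $r$ can also simulate the rest of the pass. An algorithm with $S$ bits thus gives a protocol with $c=O(rpS)$. We apply Lemma 6.1 and average over whatever was fixed.

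**Clusterings forced in any number of passes.** Fix $\sigma$, and overwrite a random one of the first $N$ rows by $\sigma$. The representatives $(0,0),(e_1,0),\dots,(e_r,0),(\sigma,0)$ show that now $\mathrm{OPT}\le8$. An output that omits $(\sigma,0)$ costs at least $2h>8\alpha$, so it fails. By Lemma 6.1, on the *unmodified* instance,
$$\Pr[(\sigma,0)\text{ is output}]\ge1-\beta-\theta\quad\text{for every }\sigma.\tag{8}$$
In addition, the flagged input, whose last bit is $1$, is output with probability at least $1-\beta$.

**Clusterings forced in one pass.** If $p=1$, stop the protocol after block $r$. This protocol does not depend on $J^*$. The output is determined by its transcript, $J^*$ and the random bits. Overwriting row $J^*$ by $\sigma$ leaves exactly $k$ distinct inputs, one of which is $(\sigma,1)$. Lemma 6.1 with $J=J^*$ shows that, on the unmodified instance,
$$\Pr[(\sigma,1)\text{ is output}]\ge1-\beta-\theta\quad\text{for every }\sigma.\tag{9}$$

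**Part (a).** Let $K=2^{k-2}+1$ in the general case, and $K=2^{k-1}$ in the one-pass case. By (8), the flagged input and (9), the expected output size is at least $K(1-\beta-\theta)$. If the size is always at most $K-1$, then $\beta+\theta\ge1/K\ge2^{1-k}$. Hence $\theta\ge2^{-k}$, which gives $c\ge N/(8r^24^k)$.

**Part (b).** With at most $k$ representatives, a successful output on an instance with $k$ distinct inputs is exactly the set of those inputs. If $k\ge4$, then $(e_1+e_2,0)$ is not an input of the unmodified instance. So (8) gives $1/3\ge2/3-\theta$, and $c=\Omega(N/r^2)$.

If $p=1$, use the construction with $h=1$. Overwriting row $J^*$ by $0$ and by $e_1$ forces two different outputs, each with probability at least $2/3$. The two output distributions are within $2\theta$ of each other, so $\theta\ge1/6$. ∎

*Proof of Theorems 1 and 2.* The upper bounds are Theorems 3 and 4. The lower bounds in terms of $m$ are Theorem 5. For $k=2$, optimality of the counts is immediate, since one representative cannot achieve any finite factor on two distinct fair inputs.

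Finally, $\Omega(n\log n)$ bits are always needed, as noted for $k=1$ in [3]. If all inputs equal one of the $(n/2)!$ red–blue matchings, the output must contain that matching. For fixed random bits, each final memory state yields only a constant number of representatives. ∎

## 7 Conclusion and Future Work

We have determined when fair $k$-median consensus clustering can be solved in small space without the contiguity assumption, and how many additional representatives are needed when it cannot.

The same thresholds hold for Hamming $k$-median on arbitrary vectors in $\{0,1\}^N$ whose entries arrive in any order. To see this, replace $\mathrm{Dec}$ by coordinatewise rounding, omit $G_0$, and store marked inputs in full. In the lower bounds, use single coordinates in place of blocks. Coordinatewise majority gives $\rho=1$. So Theorems 1 and 2 hold with $N$ in place of $n$ and $1+\varepsilon$ in place of $\rho+\varepsilon$.

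Two questions remain. Can one pass and exactly $2^{k-1}$ representatives give a factor independent of $k$? Can the computation after the stream be done in time $f(k,\varepsilon)\,\mathrm{poly}(n,\log m)$?

## References

[1] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS 2017.

[2] D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen, R. Nobahari. Towards fair representation: Clustering and consensus. COLT 2025.

[3] D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. A generic framework for fair consensus clustering in streams. AAMAS 2026. arXiv:2602.11500.

[4] S. R. Azgor, D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. Consensus clustering: Online and fully dynamic. arXiv:2612.11343.

[5] D. Chakraborty, D. Das, R. Krauthgamer. Clustering permutations: New techniques with streaming applications. ITCS 2023.

[6] T. El Ghazi, J. Ellert, C.-C. Huang, T. Starikovskaya. Streaming algorithms for computing coresets and $k$-median clustering in the Hamming space. arXiv:2608.24347.

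[7] G. Dexter, P. Drineas, D. Woodruff, T. Yasuda. Sketching algorithms for sparse dictionary learning: PTAS and turnstile streaming. NeurIPS 2023. arXiv:2310.19068.

[8] H. Ding, Y. Liu, L. Huang, J. Li. $K$-means clustering with distributed dimensions. ICML 2016.

[9] S. Mahabadi, I. Razenshteyn, D. Woodruff, S. Zhou. Non-adaptive adaptive sampling on turnstile streams. STOC 2020. arXiv:2004.10969.

[10] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[11] J. Schmidt, A. Siegel, A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. SIAM J. Discrete Math., 1995.

[12] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC 2009.

[13] A. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. J. Combin. Theory Ser. A, 1988.

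[14] M. Dereziński, M. Warmuth. Unbiased estimates for linear regression via volume sampling. NeurIPS 2017.

[15] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[16] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[17] V. Cohen-Addad, S. Lattanzi, S. Mitrović, A. Norouzi-Fard, N. Parotsidis, J. Tarnawski. Correlation clustering in constant many parallel rounds. ICML 2021.

[18] M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. JCSS, 2005.

## A Missing Details from Section 2

**Proof of Lemma 2.3.** W.h.p. $G$ embeds $\mathrm{span}(Z\cup\{x_j\})$ for every $Z$ in the family and every $j$. The residual of $x_jG$ from the hull of $\{zG:z\in Z\}$ is an affine function of $x_jG$. It therefore equals $y_jP_Z$ for a computable matrix $P_Z$, and $\|y_jP_Z\|^2=(1\pm\eta)q_Z(x_j)$. Setting $\hat Q(Z)=\|SYP_Z\|^2$ proves (a).

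The matrices $SY$ and $Y$ have the same row space. So Cauchy–Schwarz gives $(y_jw)^2\le\ell_j\|SYw\|^2$ for every column vector $w$. Summing over the columns of $P_Z$ gives
$$(1-\eta)q_Z(x_j)\le(1+\eta)^2\ell_jQ(Z),$$
which proves (b). Finally, $\sum_j\ell_j=\|YP_0\|^2$, while $\|SYP_0\|^2=\operatorname{rank}Y\in[1,s+1]$. ∎

**Proof of Lemma 2.4.** This is precision sampling [15] applied to rows, as in [9]. We round the $u_j$ up to a sufficiently fine grid of inverse-polynomial spacing. This changes all expectations in the paper negligibly.

(a) For each rate $p=2^{-i}$ down to the grid spacing, keep $O(\log mn)$ independent CountSketches [16] of the rows $y_j$ with $u_j\le p$. Each adds the rows, with pairwise independent signs and hash values, into $O(B\log mn)$ buckets. Multiplying the buckets by $P$ gives the same sketches of the $v_j$.

Fewer than $1/p$ rows have $\|v_j\|^2>p\Phi$. W.h.p. only $O(\log mn)$ of these survive at rate $p$, and the other survivors have total squared norm $O(p\Phi\log mn)$.

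Given $j$, use the rate with $u_j\le p<2u_j$. With probability $0.9$, the bucket of $j$ contains no other large row and, after correcting the sign, estimates $v_j$ with squared error at most $p\Phi/(18B)$. Among the repetitions, choose the estimate with the smallest median distance to the others. W.h.p. its error is at most three times that of a good repetition. Its squared error is thus at most $p\Phi/(2B)\le u_j\Phi/B$.

(b) Estimate $\Phi$ within a constant factor by an independent sign sketch, and return $0$ if $\Phi=0$. Choose $\lambda=\Theta(\eta^2\Phi/\log mn)$ with a small constant. Use (a) with $B=O(\eta^{-4}\log mn)$ large enough that $\|\hat v_j-v_j\|\le\eta\sqrt{u_j\lambda}$.

Put $p(v)=\min\{1,\|v\|^2/\lambda\}$. Select $j$ if $\|\hat v_j\|^2\ge u_j\lambda$, and return the sum of $f(\hat v_j)/p(\hat v_j)$ over the selected indices. A selected index has $\|\hat v_j-v_j\|\le\eta\|\hat v_j\|$, so its term equals
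$$\frac{f(v_j)\pm O(\eta)\|v_j\|^2}{p(v_j)}.$$
The selected set lies between the two sets $\{j:u_j\le(1\pm3\eta)\|v_j\|^2/\lambda\}$. Over either set, the sums of $f(v_j)/p(v_j)$ and of $\|v_j\|^2/p(v_j)$ have means $(1\pm3\eta)\sum_jf(v_j)$ and $(1\pm3\eta)\Phi$, respectively. Every term whose inclusion is random is at most $2\lambda$. So w.h.p. these sums deviate from their means by $O(\eta)\Phi$. ∎

**Proof of Lemma 2.5.** We join points whose rows nearly agree, in the spirit of [17]. Let $a_v$ be the estimate of $\|M_v\|$. Let $B_v$ be the set of points $u$ for which the estimate of $\|M_u-M_v\|$ is at most $a_v/2$. Put $N_v=B_v$ if $|B_v|\le3a_v^2$, and $N_v=\varnothing$ otherwise.

Join $u$ and $v$ when $u\in N_v$ and $v\in N_u$. On this graph, run the algorithm of [18], which finds a clustering with at most four times the minimum number of disagreeing pairs.

Fix a clustering $x$. Let $E=M-x$, and let $K_v$ be the cluster of $v$ in $x$. The graph disagrees with $x$ on at most $g=\sum_v|N_v\triangle K_v|$ pairs. So the output disagrees with $x$ on at most $5g$ pairs, and it suffices to show that $g=O(\|E\|^2)$.

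Call $v$ *good* if $\|E_v\|^2\le|K_v|/100$, and *bad* otherwise. A bad point contributes at most $3a_v^2+|K_v|=O(\|E_v\|^2)$ to $g$.

For a cluster $K$, let $b_K$ count its bad points. Let $i_K$ count the points $u\notin K$ for which the restriction of $E_u$ to $K$ has squared norm at least $|K|/10$. Since the clusters are disjoint,
$$\sum_K|K|(b_K+i_K)\le110\|E\|^2.$$

Let $v\in K$ be good. Then $0.89\sqrt{|K|}\le a_v\le1.12\sqrt{|K|}$, and $B_v$ contains all good points of $K$. Every $u\in B_v$ satisfies $\|M_u-\mathbf 1_K\|\le0.67\sqrt{|K|}$. If such a $u$ lies outside $K$, the restriction of $E_u$ to $K$ has norm at least $0.33\sqrt{|K|}$. Thus $|B_v\setminus K|\le i_K$.

If $N_v=B_v$, this gives $|N_v\triangle K|\le b_K+i_K$. Otherwise $|B_v|>2|K|$, so $|N_v\triangle K|=|K|<i_K$. Summing over the good points completes the proof. ∎

**Proof of Lemma 2.6.** A similar comparison underlies the sampling reduction in [4, Lemma 2.5]. Expanding the squared norms gives
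$$\varphi_\mu(z)-\varphi_\mu(c)=\varphi_\nu(z)-\varphi_\nu(c)+2\langle\bar\nu-\bar\mu,\,z-c\rangle.$$
The difference $\varphi_\nu(z)-\varphi_\nu(c)$ is at most $(\rho-1)\varphi_\nu(c)$. The last term is at most $\|\bar\nu-\bar\mu\|^2/\varepsilon+\varepsilon\,d(z,c)$. Finally, $d(z,c)\le\varphi_\mu(z)+\varphi_\mu(c)$ by the triangle inequality. ∎
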